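# Private Linear Prediction without Bounds on the Features, by Multilevel Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private learning of high-dimensional linear models with convex Lipschitz losses. Without privacy, one can compete with every parameter vector $w$ at the rate $\widetilde O(\sum_j |w_j|(\mathbb E x_j^2)^{1/2}/\sqrt n)$, whatever the units and the tails of the features. Private algorithms that escape the curse of dimensionality instead need public bounds on the features, and their error scales with these bounds. We remove this requirement. We give a polynomial-time $(\epsilon,\delta)$-private greedy coordinate method that attains the non-private bound with $n$ replaced by $n\epsilon$, up to logarithmic factors. It knows the scales of the features only up to a range that enters doubly logarithmically. The rate is optimal for every $w$ and every profile of second moments. The method returns a sum of $O(\log n)$ clipped linear functions, and some nonlinearity is necessary: every private algorithm that returns a parameter vector can be forced to have error $\Omega((n\epsilon)^{-1/3})$.

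## 1 Introduction

Linear models are often trained on sensitive records, with differential privacy (DP) limiting what the model reveals. We consider the risks

$$
F(h)=\mathbb E_{(x,y)\sim P}\,\phi(h(x),y),\qquad f(h)=\frac1n\sum_{i=1}^n\phi(h(x_i),y_i),
$$

where $x\in\mathbb R^p$ and $\phi(\cdot,y)$ is convex and $1$-Lipschitz. This covers the logistic, hinge, quantile and Huber losses. We write $F(w)$ and $f(w)$ when $h=\langle w,\cdot\rangle$. The goal is to predict privately about as well as the best $w$, even when $p\gg n$.

High-dimensional features are seldom homogeneous. They come in different units, many are rarely non-zero, and some have heavy tails. Non-private learning adapts to all of this. With

$$
M_j=\mathbb E x_j^2,\qquad \|w\|_{M,1}=\sum_{j=1}^p\sqrt{M_j}\,|w_j|,
$$

scale-invariant online algorithms have excess risk $\widetilde O(\|w\|_{M,1}/\sqrt n)$ against every $w$ (Kempka et al., 2019). This bound does not change when features are rescaled, and it ignores the magnitude of features that $w$ does not use.

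Mangold et al. (2023) brought the norm $\|\cdot\|_{M,1}$ to private optimization with their greedy coordinate descent algorithm, DP-GCD. Its error is logarithmic in $p$ when such norms are bounded. However, it takes as public input both the constants $M_j$ and worst-case bounds $L_j$ on each record's gradient, which here means $|x_{ij}|\le L_j$. Its error grows with $L_{\max}^2/M_{\min}$, a ratio that one rare feature or one outlier can make arbitrarily large. Mangold et al. ask for an algorithm that adapts to the geometry of a problem and is optimal across the $\ell_1$ and $\ell_2$ regimes. For linear models, a strong form of this question is whether the error can depend on $\|w\|_{M,1}$ alone.

There are two obstacles. First, estimating all the $M_j$ privately has a cost polynomial in $p$. Second, clipping loses too much even when the $M_j$ are known. To reach error $\alpha$ with unit second moments, a greedy method needs about $\alpha^{-2}$ selections and a clipping threshold of about $1/\alpha$. Advanced composition then requires $n\epsilon\gtrsim\alpha^{-3}$.

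We overcome both obstacles with *multilevel greedy coordinate descent* (ML-GCD). It trains $O(\log n)$ linear models together, from a coarse one that takes a few large steps to a fine one that takes many small steps. Each record pays only for the coordinates that are selected, and leaves a model once its budget for that model is spent. Records with large features leave the fine models early, but are still served by the coarse ones. We prove

$$
\mathbb E F(h)-F(w)=\widetilde O\left(\frac{\|w\|_{M,1}}{\sqrt{n\epsilon}}+\frac1{n\epsilon}\right).\tag{1}
$$

Our contributions are the following.

1. We prove (1) for a polynomial-time algorithm that uses no public data and no bounds $L_j$ or $M_j$ (Theorems 1–3). A sharper form needs only first moments. It bounds the excess risk over any sign-symmetric class by the Rademacher complexity of that class, under the actual distribution, at sample size $\widetilde\Theta(n\epsilon)$.
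2. We show that the rate is optimal for every $w$ and $M$. For constant $\epsilon$, the sharper form is optimal for every choice of the laws of the $|x_j|$ (Theorem 4).
3. We show that private algorithms returning a parameter vector are polynomially worse, even when $M$ is public (Theorem 5).

Section 2 discusses related work and Section 3 fixes notation. Section 4 presents the algorithm and its guarantees, and Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Related Work

**Private learning in high dimension.** For general convex losses, the cost of privacy is polynomial in $p$ (Bassily et al., 2014). Smooth losses on the $\ell_1$ ball are an exception (Talwar et al., 2015; Asi et al., 2021b). So are unconstrained linear models with bounded Euclidean features (Jain and Thakurta, 2014; Song et al., 2021). The closest bounds are below, without logarithmic factors.

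| Method | Assumptions, with public constants | Excess risk |
|---|---|---|
| Arora et al. (2022) | $\lVert x\rVert_2\le X$ | $X\lVert w\rVert_2/\sqrt{n\epsilon}$ |
| Bassily et al. (2021) | $\lVert x\rVert_\infty\le X$, $\lVert w\rVert_1\le R$ | $XR/\sqrt{n\epsilon}$ |
| Hu et al. (2022), pure DP | smooth loss, $M_j\le1$, $\lVert w\rVert_1\le 1$ | $(n\epsilon)^{-1/3}$ |
| DP-GCD, empirical risk | smooth loss, $L_j$ and $M_j$ given | $R_{M,1}^{4/3}(L_{\max}^2/M_{\min})^{1/3}(n\epsilon)^{-2/3}$ |
| ML-GCD | range of exponents only | $\lVert w\rVert_{M,1}/\sqrt{n\epsilon}$ |

Here $R_{M,1}$ is the $\|\cdot\|_{M,1}$-radius of the initial sublevel set. The last bound implies the first two.

**Unknown scales.** Without privacy, adaptation to feature scales goes back at least to AdaGrad (Duchi et al., 2011). Private counterparts use public data (Kairouz et al., 2021; Cao et al., 2026), or scales that are supplied or estimated at a cost polynomial in $p$ (Asi et al., 2021a; Mangold et al., 2022). Sun et al. (2023) study private feature preprocessing, and Chen et al. (2025) privately learn a normalization for regression. We know of no earlier private algorithm satisfying (1).

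**Heavy tails.** With two moments, the rate $(n\epsilon)^{-1/2}$ already arises for a scalar mean (Barber and Duchi, 2014). Bounds for heavy-tailed convex optimization in Euclidean geometry are polynomial in $p$ (Kamath et al., 2022; Asi et al., 2024). Hu et al. (2022) obtain logarithmic dependence on $p$ at the slower rate shown above. We attain the scalar rate in high dimension.

**Individual privacy accounting.** Gupta et al. (2010) showed that the cost of repeating the exponential mechanism does not grow with the number of rounds if each record's scores on the selected outputs are non-negative and have a bounded sum; see also Ghazi et al. (2024). We extend this to signed scores with a bounded sum of squares. Retiring records whose budget is spent follows Feldman and Zrnic (2021).

**Greedy approximation and chaining.** Our selection rule privatizes the Gauss–Southwell–Lipschitz rule (Nutini et al., 2015), as DP-GCD does. We compare a greedy step with a random one as in the Maurey–Jones–Barron argument (Barron, 1993). The form of our predictor comes from chaining with truncated increments (Ossiander, 1987). Drawing a random level is standard in multilevel Monte Carlo (Rhee and Glynn, 2015).

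## 3 Preliminaries

**Notation.** Let $[r]_c$ be the projection of $r$ on $[-c,c]$, and let $[r]=[r]_1$. The Huber function is $H(r)=r^2/2$ for $|r|\le1$ and $H(r)=|r|-1/2$ otherwise, so $H'(r)=[r]$. In upper bounds we assume $\phi(0,y)=0$, since subtracting $\phi(0,y)$ changes no excess risk. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Complexity of a comparator.** For an integer $N\ge1$ and independent feature vectors $x_1,\dots,x_N$ drawn from $P$, define

$$
s_j=\mathbb E\Big(\sum_{l=1}^Nx_{lj}^2\Big)^{1/2},\qquad \mathcal R_N(w)=\frac1N\sum_{j:\,w_j\ne0}|w_j|\,s_j .
$$

Jensen's inequality gives

$$
\mathcal R_N(w)\le\|w\|_{M,1}/\sqrt N.\tag{2}
$$

Fix an integer $b\ge1$. We say that $w$ is *in range* if $2^{-b}\le s_j\le2^b$ whenever $w_j\neq0$. Since $\mathbb E|x_j|\le s_j\le N\,\mathbb E|x_j|$, this only restricts the binary exponents of mean magnitudes. Our error depends on $b$ through $\log(pb)$, so $b$ can cover the whole floating-point range. The notation $\widetilde O$ hides powers of $\log(npb/\delta)$.

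**Differential privacy.** Two datasets are neighbors if they differ in one record.

**Definition 1** (see Dwork and Roth, 2014). An algorithm $\mathsf A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathsf A(D)\in E]\le e^\epsilon\Pr[\mathsf A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

The exponential mechanism (McSherry and Talwar, 2007) draws $a$ from a finite set $\mathcal A$ with probability proportional to $e^{-\eta Q(a)}$. The entropy of this law is $\eta\,\mathbb EQ(a)+\log\sum_ae^{-\eta Q(a)}$, and is at most $\log|\mathcal A|$. Hence

$$
\mathbb E\,Q(a)\le\min_{\mathcal A}Q+\frac{\log|\mathcal A|}{\eta}.\tag{3}
$$

## 4 Private Multilevel Greedy CD

We describe ML-GCD in Section 4.1, and establish its privacy and utility in Sections 4.2 and 4.3. Section 4.4 removes its only tuning parameter. Section 4.5 gives lower bounds, and Section 4.6 the running time.

### 4.1 The Algorithm

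Each iteration selects a coordinate together with a sign and a scale, from

$$
\mathcal A=\{0\}\cup\{\pm2^le_j:\ 1\le j\le p,\ l\in\mathbb Z,\ |l|\le b\}.
$$

For $n\epsilon\ge2$, set

$$
K=\lceil\log_2(n\epsilon)\rceil,\quad T=2^{K+1}-2,\quad \eta=\frac{\epsilon}{24\sqrt K\log(2/\delta)},\quad N=\Big\lfloor\frac{\eta n}{\log|\mathcal A|}\Big\rfloor.\tag{4}
$$

The effective sample size is $N=\widetilde\Theta(n\epsilon)$. We assume $N\ge1$, which implies $K\ge5$.

Given $\tau>0$, level $k\in\{0,\dots,K\}$ has a model $w^k$, a step size $\gamma_k=\tau2^{-k}$ and a penalty $H_k(r)=\gamma_kH(r/\gamma_k)$. The model $w^0$ stays at zero. A record is *active* on a set $S\subseteq\{1,\dots,K\}$ of levels. It reconciles their predictions $v_k=\langle w^k,x\rangle$ by minimizing, over $u\in\mathbb R$,

$$
\psi_t(u;v,S,y)=\frac tT\,\tilde\phi\Big(\frac Ttu,\,y\Big)+8\sum_{k\in S}H_k(v_k-u),\qquad \tilde\phi(u,y)=\phi(u,y)+8H_0(u).
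$$

This function is convex and coercive in $u$.

> **Algorithm 1: ML-GCD**
>
> **Input:** records $(x_i,y_i)_{i\le n}$ and parameters $\epsilon,\delta,b,\tau$.
>
> Set all models $w^k$ and all counters $U_{ik}$ to zero. For $t=1,\dots,T$:
>
> 1. For each $i$, let $S_i=\{k\ge1:U_{ik}<1\}$ and $v_{ik}=\langle w^k,x_i\rangle$. Let $u_i$ be the smallest minimizer of $\psi_t(\cdot\,;v_i,S_i,y_i)$. Set $g_{ik}=[(v_{ik}-u_i)/\gamma_k]$ for $k\in S_i$, and $g_{ik}=0$ otherwise.
> 2. Draw a level $k\in\{1,\dots,K\}$ with probability $2^k/T$.
> 3. For $a\in\mathcal A$, set $z_i(a)=[\langle a,x_i\rangle]$ if $k\in S_i$, and $z_i(a)=0$ otherwise.
> 4. Draw $a$ with probability proportional to $e^{-\eta Q_k(a)}$, where $Q_k(a)=\sum_i\big(g_{ik}z_i(a)+z_i(a)^2\big)$.
> 5. Update $w^k\leftarrow w^k+\gamma_ka$, and $U_{ik}\leftarrow U_{ik}+z_i(a)^2$ for each $i$.
>
> **Return** $h=\sum_{k=1}^Kd_k$, where $d_k(x)=\big[\langle w^k-w^{k-1},x\rangle\big]_{\gamma_k}$.

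**Remark 1 (Selection rule).** If no record is clipped or inactive, minimizing $Q_k(\alpha e_j)$ over $\alpha\in\mathbb R$ gives $-(\sum_ig_{ik}x_{ij})^2/(4\sum_ix_{ij}^2)$. Step 4 thus implements the Gauss–Southwell–Lipschitz rule without releasing its $p$ normalizing constants.

**Remark 2 (Form of the predictor).** Where no increment is clipped, the sum telescopes to $h(x)=\langle w^K,x\rangle$. At any point, the levels finer than $k$ together move the prediction by at most $\gamma_k$. This limits the harm done to a record that has left them.

### 4.2 Privacy Guarantees

**Theorem 1.** *For every $\tau>0$, Algorithm 1 is $(\epsilon,\delta)$-DP on arbitrary datasets, even if all its iterates $w^k$ are released.*

*Sketch of proof* (details in Appendix A). Every counter stays below $2$, so the squares of a record's contributions to the selected scores sum to at most $8K$. An exponential supermartingale shows that this controls the privacy loss, whatever the number of iterations. ∎

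It is essential to charge only for selected candidates. An active record typically has $|z_i(a)|=1$ for some $a$ at every iteration, so ordinary composition would lose a factor of about $\sqrt T$.

### 4.3 Utility Guarantees

**Theorem 2.** *Let the records be i.i.d. from any distribution $P$. Let $\rho>0$ and run Algorithm 1 with $\tau=2N\rho$. For every $w$ in range with $\mathcal R_N(w)\le\rho$,*

$$
\mathbb E F(h)-F(w)\le64K\rho .
$$

*For any fixed dataset, the same bound holds for $\mathbb Ef(h)-f(w)$, with the $s_j$ defined by the empirical distribution.*

By (2), the choice $\rho=R/\sqrt N$ competes with all $w$ in range such that $\|w\|_{M,1}\le R$. The excess risk is then

$$
O\left(R\,\log^{5/4}(n\epsilon)\sqrt{\frac{\log|\mathcal A|\,\log(2/\delta)}{n\epsilon}}\right),\qquad |\mathcal A|=O(pb).
$$

*Sketch of proof* (details in Appendix B). Give each record the potential $\min_u\psi_t+4\sum_k\gamma_kU_k$. Leaving a level removes a non-negative term from $\psi_t$, so it cannot increase the potential. Compare the greedy choice with a random element of $\mathcal A$ of mean $w/\tau$. In expectation, this moves every level by the same vector $w/T$, and the average potential grows by at most $(f(w)+O(K\rho))/T$.

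The final potential controls the loss of $h$ plus $\sum_kd_k^2/(2\gamma_k)$. That extra term pays for generalization, one level at a time. ∎

**Discussion of the utility bound.** The algorithm is not given a geometry, so the following bounds hold simultaneously.

*Between $\ell_1$ and $\ell_2$.* Let $1\le q\le2$ have conjugate exponent $q^*$, and let $\Delta$ be a positive diagonal matrix. Hölder's inequality and the convexity of $\|\cdot\|_{q^*/2}$ give

$$
\|w\|_{M,1}\le\|\Delta w\|_q\,\big(\mathbb E\|\Delta^{-1}x\|_{q^*}^2\big)^{1/2}.
$$

ML-GCD therefore competes with the best exponent and the best diagonal preconditioner. It pays for the average size of the features rather than the largest.

*Sign-symmetric classes.* Let $\mathcal W$ be closed under changing the signs of coordinates. Sparse, quasi-sparse and group-sparse classes are examples. With independent signs $\sigma_l$, Khintchine's inequality gives

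$$
\sup_{w\in\mathcal W}\mathcal R_N(w)\le\sqrt2\;\mathbb E\sup_{w\in\mathcal W}\frac1N\sum_{l=1}^N\sigma_l\langle w,x_l\rangle .
$$

The expectation is the Rademacher complexity of $\mathcal W$ under $P$.

*Infinite variance.* For $1<r\le2$, we have $s_j\le(N\,\mathbb E|x_j|^r)^{1/r}$. Hence $\mathcal R_N(w)\le N^{1/r-1}\sum_j|w_j|(\mathbb E|x_j|^r)^{1/r}$.

**Remark 3 (Least squares).** If $|y|\le Y$, take the loss equal to $(u-y)^2$ for $|u-y|\le2Y$ and extended linearly. It is $4Y$-Lipschitz and lies between $([u]_Y-y)^2$ and $(u-y)^2$. Our bounds, multiplied by $4Y$, thus hold for the squared loss of $[h]_Y$.

### 4.4 Adapting to the Comparator

Let $J=\lceil3\log_2n\rceil$. The adaptive version runs Algorithm 1 for $\tau=2,4,\dots,2^J$, each time with budget $(\epsilon/(2J),\delta/J)$. It returns the predictor with the smallest noisy upper estimate of its risk, as specified in Appendix B.5.

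**Theorem 3** (proof in Appendix B.5). *Adaptive ML-GCD is $(\epsilon,\delta)$-DP. Let $N=\widetilde\Theta(n\epsilon)$ be given by (4) for the reduced budget, and assume $N\ge1$. There is an absolute constant $C$ such that, for every $P$ and every $w$ in range with $\mathcal R_N(w)\le n^2$,*

$$
\mathbb EF(h)-F(w)\le C\log n\,\Big(\mathcal R_N(w)+\frac1N\Big).
$$

*The same holds for the empirical risk of any fixed dataset.*

Together with (2), this is the precise form of (1).

### 4.5 Lower Bounds

In this section the loss is $\phi(u,y)=|u-y|$. The first result applies to algorithms that return arbitrary predictors, and follows from standard two-point arguments.

**Theorem 4** (proof in Appendix C.1). *Fix $w\in\mathbb R^p$. In each case below, there are two distributions, whose risks are minimized by $w$ and $-w$, such that the stated bound holds for at least one of them.*

1. *Prescribe any second moments $M_j$, and let $n\epsilon\ge1$ and $\delta\le\epsilon/6$. Every $(\epsilon,\delta)$-DP algorithm has expected excess risk at least $\|w\|_{M,1}/(30\sqrt{n\epsilon})$.*
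2. *Prescribe any integrable laws for $|x_1|,\dots,|x_p|$. Every algorithm, private or not, has expected excess risk at least $\mathcal R_n(w)/(8\sqrt{1+\log n})$.*

Since $s_j$ is non-decreasing in $N$, we have $\mathcal R_N\le(n/N)\mathcal R_n$. For constant $\epsilon$, ML-GCD therefore matches, up to logarithms, the best non-private guarantee expressible through $w$ and these laws.

The second result explains why ML-GCD does not return a parameter vector.

**Theorem 5.** *Let $n\epsilon$ exceed an absolute constant, and let $\delta\le1/n$. Set $\alpha=(300n\epsilon)^{-1/3}$ and $p=\lceil100/\alpha^2\rceil$. For every $(\epsilon,\delta)$-DP algorithm with output $\hat w\in\mathbb R^p$, there is a distribution with $M_j=2-\alpha^2$ for all $j$ such that*

$$
\mathbb EF(\hat w)-\min_{\|w\|_1\le1}F(w)\ge\frac\alpha6=\Omega\big((n\epsilon)^{-1/3}\big).
$$

*Sketch of proof* (details in Appendix C.2). Most records have random features and label zero, which penalizes $\|\hat w\|_2$. A few large records reward correlation with a hidden vector. A dense comparator collects the reward at almost no penalty. A fingerprinting argument shows that a private output cannot collect appreciably more reward than the penalty it pays. ∎

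The output is not required to lie in the $\ell_1$ ball. The bound thus applies to DP-GCD, DP-SGD and private Frank–Wolfe, however they clip gradients. On the same distributions, ML-GCD has error $\widetilde O((n\epsilon)^{-1/2})$.

### 4.6 Computational Cost

Algorithm 1 makes $T<4n\epsilon$ iterations. Each takes $O(n(pb+K))$ arithmetic operations and $n$ one-dimensional convex minimizations, which we treat as exact. Privacy does not depend on their accuracy: it only requires $g_{ik}\in[-1,1]$ to be a function of record $i$ and past selections. The adaptive version costs $O(\log n)$ times more.

## 5 Conclusion and Discussion

For linear prediction with Lipschitz losses, the scale-invariant guarantee of non-private learning survives privacy, in polynomial time, with $n$ replaced by $\widetilde\Theta(n\epsilon)$. One must give up exact linearity of the predictor, and Theorem 5 shows that this is unavoidable.

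This answers the adaptivity question of Mangold et al. (2023) for Lipschitz linear models in high dimension, but not for general smooth objectives. We also do not recover the faster rates available under stronger assumptions, such as $(n\epsilon)^{-2/3}$ for smooth losses with bounded features, or $\sqrt p/(n\epsilon)$ in low dimension. Our bounds hold in expectation, and we have not evaluated the algorithm numerically. We do not know whether (1) can be attained in polynomial time under pure DP.

## References

- Arora, Bassily, Guzmán, Menart, Ullah (2022). Differentially private generalized linear models revisited. arXiv:2205.03014.
- Asi, Duchi, Fallah, Javidbakht, Talwar (2021a). Private adaptive gradient methods for convex optimization. *ICML*.
- Asi, Feldman, Koren, Talwar (2021b). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Asi, Liu, Tian (2024). Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. *NeurIPS*.
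- Barber, Duchi (2014). Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Bassily, Guzmán, Menart (2021). Differentially private stochastic optimization: new results in convex and non-convex settings. arXiv:2107.05585.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cao, Bi, Zhang (2026). Differentially private truncation of unbounded data via public second moments. arXiv:2602.22282.
- Chen, Li, Rakhlin, Simchi-Levi (2025). Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
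- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Feldman, Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Ghazi, Kamath, Kumar, Manurangsi, Sealfon (2024). Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534.
- Gupta, Ligett, McSherry, Roth, Talwar (2010). Differentially private combinatorial optimization. *SODA*.
- Hu, Ni, Xiao, Wang (2022). High dimensional differentially private stochastic optimization with heavy-tailed data. *PODS*.
- Jain, Thakurta (2014). (Near) dimension independent risk bounds for differentially private learning. *ICML*.
- Kairouz, Ribero, Rush, Thakurta (2021). (Nearly) dimension independent private ERM with AdaGrad rates via publicly estimated subspaces. *COLT*.
- Kamath, Liu, Zhang (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*.
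- Kempka, Kotłowski, Warmuth (2019). Adaptive scale-invariant online algorithms for learning linear models. arXiv:1902.07528.
- Mangold, Bellet, Salmon, Tommasi (2022). Differentially private coordinate descent for composite empirical risk minimization. *ICML*.
- Mangold, Bellet, Salmon, Tommasi (2023). High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*; arXiv:2207.01560.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Nutini, Schmidt, Laradji, Friedlander, Koepke (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.
- Ossiander (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*
- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Song, Steinke, Thakkar, Thakurta (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.
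- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Sun, Suresh, Menon (2023). The importance of feature preprocessing for differentially private linear optimization. arXiv:2307.11106.
- Talwar, Thakurta, Zhang (2015). Nearly optimal private LASSO. *NeurIPS*.

## A Proof of Privacy

We use the elementary inequality

$$
\log(1+r)\ge r-r^2\qquad(r\ge-1/2).\tag{5}
$$

**Lemma 1.** *Let $a_1,\dots,a_T\in\mathcal A$ be drawn successively, $a_t$ with probability proportional to $\exp(-\eta\sum_{\omega\in D}q_t(a_t;a_{<t},\omega))$. Suppose that $\sum_tq_t(a_t;a_{<t},\omega)^2\le\Lambda^2$ for every record $\omega$ and every sequence in $\mathcal A^T$. If $8\eta\Lambda\le\epsilon/\log(2/\delta)$, then releasing the sequence is $(\epsilon,\delta)$-DP.*

*Proof.* Let $D'$ replace $\omega$ by $\omega'$. Put $\beta=\log(2/\delta)/\epsilon\ge1$ and

$$
\xi_t=\eta\big(q_t(a_t;a_{<t},\omega')-q_t(a_t;a_{<t},\omega)\big).
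$$

Along every sequence, $\sum_t\xi_t^2\le(2\eta\Lambda)^2\le1/(16\beta^2)$. In particular, $|\beta\xi_t|\le1/4$ for every history and every candidate.

Let $\mathbb E_t$ denote expectation under $D$ given $a_{<t}$. The log-likelihood ratio of the sequence under $D$ and $D'$ is

$$
\mathcal L=\sum_t\big(\xi_t+\log\mathbb E_te^{-\xi_t}\big).
$$

For $|s|\le1/4$, applying (5) with $r=s-s^2$ gives $e^{s-3s^2}\le1+s-s^2$. We also have $e^{-s}\le1-s+s^2$. Therefore

$$
\mathbb E_t\big[e^{\beta\xi_t-3\beta^2\xi_t^2}\big]\big(\mathbb E_te^{-\xi_t}\big)^\beta
\le e^{\beta\mathbb E_t\xi_t-\beta^2\mathbb E_t\xi_t^2}\;e^{-\beta\mathbb E_t\xi_t+\beta\mathbb E_t\xi_t^2}\le1 .
$$

Iterating gives $\mathbb E\exp(\beta\mathcal L-3\beta^2\sum_t\xi_t^2)\le1$, so $\mathbb Ee^{\beta\mathcal L}\le e^{3/16}\le2$. Markov's inequality yields $\Pr_D[\mathcal L>\epsilon]\le2e^{-\beta\epsilon}=\delta$, which implies the claim. ∎

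*Proof of Theorem 1.* Condition on the sequence of levels, which is independent of the data. The quantities $U_{ik}$, $S_i$ and $g_{ik}$ are functions of record $i$ and past selections. The scores thus have the form required by Lemma 1, with $q_t=g_{ik}z_i+z_i^2$ and $|q_t|\le2|z_i|$.

A counter increases only while it is below $1$, and by at most $1$. Hence $\sum_tq_t^2\le4\sum_kU_{ik}\le8K$ along every sequence. Since $8\sqrt{8K}\le24\sqrt K$, Lemma 1 applies. ∎

## B Proof of Utility

The analysis goes through the penalized empirical risk

$$
\widehat F=f(h)+\frac1n\sum_{i=1}^n\sum_{k=1}^K\frac{d_k(x_i)^2}{2\gamma_k}.
$$

Appendix B.1 bounds $F(h)$ in terms of $\widehat F$. Appendix B.2 bounds the growth of the potential, and Appendix B.3 bounds $\widehat F$ by its final value. The theorems follow in Appendices B.4 and B.5.

### B.1 Concentration Lemma

Let $T_{\le k}$ be the number of iterations whose level is at most $k$, and set

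$$
B=\frac{2\log|\mathcal A|}{n}\sum_{k=1}^K\gamma_kT_{\le k}.
$$

This quantity does not depend on the data. Since $\mathbb ET_{\le k}\le2^{k+1}$ and $\log|\mathcal A|/n\le1/N$,

$$
\mathbb EB\le4K\tau/N.\tag{6}
$$

**Lemma 2.** *For i.i.d. records, $\mathbb E\exp\big(\frac n{2\tau}(F(h)-\widehat F-B)\big)\le1$. In particular, $\mathbb EF(h)\le\mathbb E[\widehat F+B]$.*

*Proof.* Condition on the sequence of levels. Write $P$ and $P_n$ for population and empirical means. Let $h_k=d_1+\dots+d_k$, with $h_0=0$, and

$$
\zeta_k(x,y)=\frac{\phi(h_k(x),y)-\phi(h_{k-1}(x),y)}{2\gamma_k},\qquad\text{so that}\quad|\zeta_k|\le\frac{|d_k|}{2\gamma_k}\le\frac12 .
$$

The function $\zeta_k$ is determined by $w^1,\dots,w^k$. It therefore belongs to a data-independent family of at most $|\mathcal A|^{T_{\le k}}$ functions.

For a fixed member $\zeta$ of this family, (5) gives $Pe^{-\zeta-\zeta^2}\le1-P\zeta\le e^{-P\zeta}$. By independence, $\mathbb E\exp\big(n(P\zeta-P_n\zeta-P_n\zeta^2)\big)\le1$. Summing over the family shows that $\mathbb Ee^{Y_k}\le1$, where

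$$
Y_k=n\big(P\zeta_k-P_n\zeta_k-P_n\zeta_k^2\big)-T_{\le k}\log|\mathcal A| .
$$

Now $\phi(h(x),y)=\sum_k2\gamma_k\zeta_k(x,y)$ and $2\gamma_k\zeta_k^2\le d_k^2/(2\gamma_k)$. Hence

$$
\frac n{2\tau}\big(F(h)-\widehat F-B\big)\le\sum_k2^{-k}Y_k .
$$

The weights sum to at most one, so convexity of the exponential proves the first claim. Jensen's inequality gives the second. ∎

### B.2 Descent Lemma

Fix a record $(x,y)$ and omit its index and label. Let $\Psi_t(v,S)=\min_u\psi_t(u;v,S)$ for $t\ge1$, and let $\Psi_0(0,S)=0$. The record's potential is

$$
\Gamma_t=\Psi_t(v,S)+4\sum_{k=1}^K\gamma_kU_k ,
$$

where $v,S,U$ take their values after iteration $t$. Thus $\Gamma_0=0$.

**Lemma 3.** *Suppose iteration $t$ selects level $k$ and candidate $a$, and let $z=z(a)$. For every $m\in\mathbb R$,*

$$
\Gamma_t-\Gamma_{t-1}\le\frac{\tilde\phi(m)}T-\frac{8m}T\sum_{l=1}^Kg_l+8\gamma_k(g_kz+z^2).
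$$

*Proof.* Let $(v,S)$ be the state before the iteration and $(v^+,S^+)$ the state after it. Let $u$ be the minimizer computed in step 1.

*Linearization.* We have $g_l=H_l'(v_l-u)$ for $l\in S$. By optimality of $u$, the number $8\sum_lg_l$ is a subgradient at $u$ of the first term of $\psi_t$. Adding the subgradient inequalities of all terms gives, for any $u'$ and $v'$,

$$
\psi_t(u';v',S)\ge\Psi_t(v,S)+8\sum_lg_l(v_l'-v_l).
$$

Take $v'=v+\frac mT\mathbf 1$ and minimize over $u'$. This yields

$$
\Psi_t(v,S)\le\Psi_t\big(v+\tfrac mT\mathbf 1,S\big)-\frac{8m}T\sum_lg_l.\tag{7}
$$

*Advancing time.* For $t\ge2$ and any $u'$, convexity gives

$$
\frac tT\,\tilde\phi\Big(\frac{Tu'+m}t\Big)\le\frac{t-1}T\,\tilde\phi\Big(\frac{Tu'}{t-1}\Big)+\frac{\tilde\phi(m)}T .
$$

Shifting $u'$ and all the $v_l$ by $m/T$ leaves the terms $H_l(v_l-u')$ unchanged. Hence

$$
\Psi_t\big(v+\tfrac mT\mathbf 1,S\big)\le\Psi_{t-1}(v,S)+\frac{\tilde\phi(m)}T.\tag{8}
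$$

For $t=1$ we have $v=0$, and (8) follows by evaluating $\psi_1$ at $m/T$.

*The update.* If $k\in S$ and $|\langle a,x\rangle|\le1$, then $v^+=v+\gamma_kze_k$. In every other case $k\notin S^+$, so the value of $v_k^+$ is irrelevant. Moreover, $S^+\subseteq S$ and the Huber terms are non-negative. Thus

$$
\Psi_t(v^+,S^+)\le\psi_t(u;v+\gamma_kze_k,S)\le\Psi_t(v,S)+8\gamma_k\big(g_kz+z^2/2\big),\tag{9}
$$

where the last step uses that $H_k'$ is $1/\gamma_k$-Lipschitz.

Finally, the counter term increases by $4\gamma_kz^2$. Combining this with (7)–(9) proves the lemma. ∎

### B.3 From the Potential to the Predictor

**Lemma 4.** *For every record in the dataset,*

$$
\phi(h(x),y)+\sum_{k=1}^K\frac{d_k(x)^2}{2\gamma_k}\le\Gamma_T+2\gamma_K .
$$

*Proof.* Consider the final state, and let $u$ attain $\Psi_T(v,S)$. Put $v_0=0$ and $E_k=H_k(v_k-u)$. Let $\kappa\ge0$ be the largest index such that $\{1,\dots,\kappa\}\subseteq S$. Then

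$$
\Psi_T(v,S)\ge\phi(u,y)+8\sum_{k=0}^\kappa E_k.\tag{10}
$$

With $r_k=v_k-v_{k-1}$ and $d_k=[r_k]_{\gamma_k}$, we have

$$
h(x)-u=(v_\kappa-u)+\sum_{k=1}^{\kappa}(d_k-r_k)+\sum_{k>\kappa}d_k .
$$

We bound the three parts in turn. First, $|v_\kappa-u|\le E_\kappa+\gamma_\kappa/2$.

Second, $H(2r)\le4H(r)$ for all $r$. This implies $H_k\le2H_{k-1}$ and, by convexity, $H_k(r-r')\le2H_k(r)+2H_k(r')$. For $1\le k\le\kappa$, we obtain

$$
|d_k-r_k|+\frac{d_k^2}{2\gamma_k}=H_k(r_k)\le2E_k+4E_{k-1}.
$$

Third, $\sum_{k>\kappa}\big(|d_k|+d_k^2/(2\gamma_k)\big)\le\frac32\sum_{k>\kappa}\gamma_k\le\frac32\gamma_\kappa$. Altogether,

$$
|h(x)-u|+\sum_{k=1}^K\frac{d_k^2}{2\gamma_k}\le6\sum_{k=0}^\kappa E_k+2\gamma_\kappa .
$$

By (10) and the Lipschitz property, the left side of the lemma is at most $\Psi_T(v,S)+2\gamma_\kappa$. If $\kappa=K$, we are done. Otherwise $U_{\kappa+1}\ge1$, so $2\gamma_\kappa\le4\gamma_{\kappa+1}U_{\kappa+1}$, which is part of $\Gamma_T$. ∎

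### B.4 Utility Result

Let $\chi(r)=\min(r^2,|r|)$. Note that $H\le\chi$ and $\chi(r)=|r-[r]|+[r]^2$.

**Lemma 5.** *Let $w$ be in range, and let $\tau\ge2N\mathcal R_N(w)$. There is a random $A\in\mathcal A$ with $\mathbb EA=w/\tau$ such that, for an independent $x$ drawn from $P$, $\mathbb E\chi(\langle A,x\rangle)\le2/N$.*

*Proof.* For $w_j\ne0$, let $\alpha_j$ be the power of two in $(1/(2s_j),1/s_j]$. Then $\pm\alpha_je_j\in\mathcal A$. Let $A=\operatorname{sign}(w_j)\alpha_je_j$ with probability $|w_j|/(\tau\alpha_j)$. These probabilities sum to at most $2N\mathcal R_N(w)/\tau\le1$, and we put the remaining mass on $0$. Then $\mathbb EA=w/\tau$.

Fix $j$ with $w_j\neq0$. Let $Y_1,\dots,Y_N$ be independent copies of $|x_j|/s_j$, so that $\mathbb E\|Y\|_2=1$. Write $Y_{-l}$ for $Y$ without its $l$-th entry. With the convention $0/0=0$,

$$
\|Y\|_2=\sum_l\frac{Y_l^2}{\|Y\|_2}\ge\sum_l\frac{Y_l^2}{Y_l+\|Y_{-l}\|_2}.
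$$

Condition on $Y_l$ and apply Jensen's inequality, using $\mathbb E\|Y_{-l}\|_2\le1$. This gives

$$
1\ge N\,\mathbb E\frac{Y_1^2}{1+Y_1}\ge\frac N2\,\mathbb E\chi(Y_1).
$$

Since $\alpha_j\le1/s_j$, we get $\mathbb E\chi(\alpha_jx_j)\le2/N$. Averaging over $A$ concludes the proof. ∎

*Proof of Theorem 2.* Let $\tau\ge2N\mathcal R_N(w)$, and take $A$ from Lemma 5. Fix the dataset. Put $m_i=\langle w,x_i\rangle$ and $\chi_i=\mathbb E_A\chi(\langle A,x_i\rangle)$, and let $\bar\chi$ be the average of the $\chi_i$.

For $|g|\le1$, we have $g[r]+[r]^2\le gr+\chi(r)$. An inactive record contributes zero to $Q_k$ and has $g_{ik}=0$. At every iteration and level, it follows that

$$
\min_{\mathcal A}Q_k\le\mathbb E_AQ_k(A)\le\sum_i\Big(\frac{g_{ik}m_i}\tau+\chi_i\Big).\tag{11}
$$

Sum Lemma 3 over the records, with $m=m_i$, and take expectations given the past. The $g_{ik}$ are fixed before the level is drawn. Level $k$ has probability $2^k/T$, and $2^k\gamma_k=\tau$. Hence (3) and (11) give

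$$
\mathbb E_t\sum_i(\Gamma_{i,t}-\Gamma_{i,t-1})\le\frac1T\sum_i\tilde\phi(m_i,y_i)-\frac8T\sum_{i,k}g_{ik}m_i+\frac{8\tau}T\sum_{k=1}^K\Big(\sum_i\frac{g_{ik}m_i}\tau+n\bar\chi+\frac{\log|\mathcal A|}\eta\Big).
$$

The terms in $g_{ik}$ cancel. By Jensen's inequality, $H_0(m_i)=\tau H(\mathbb E_A\langle A,x_i\rangle)\le\tau\chi_i$. Also, $\log|\mathcal A|/(\eta n)\le1/N$ and $\gamma_K\le\tau/N$. Summing over $t$, dividing by $n$ and applying Lemma 4, we obtain

$$
\mathbb E\widehat F\le f(w)+8(K+1)\tau\bar\chi+\frac{(8K+2)\tau}N .
$$

For i.i.d. records, $\mathbb Ef(w)=F(w)$ and $\mathbb E\bar\chi\le2/N$. Adding (6) and using $K\ge5$ gives

$$
\mathbb E[\widehat F+B]\le F(w)+\frac{(28K+18)\tau}N\le F(w)+\frac{32K\tau}N.\tag{12}
$$

With $\tau=2N\rho$, Lemma 2 now proves the population bound.

For a fixed dataset, apply Lemma 5 to the empirical distribution. Then $\bar\chi\le2/N$, so (12) holds with $f(w)$ in place of $F(w)$. It remains to note that $f(h)\le\widehat F+B$. ∎

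### B.5 Adaptive Utility Result

Run $r\in\{1,\dots,J\}$ uses $\tau_r=2^r$ and produces $h_r$, $\widehat F_r$ and $B_r$. Set $\lambda_r=5J\tau_r/(n\epsilon)$, and draw independent Laplace variables $\nu_r$ of scale $\lambda_r$. Adaptive ML-GCD returns the predictor $h_r$ that minimizes

$$
V_r=\widehat F_r+B_r+\nu_r+2r\lambda_r .
$$

*Proof of Theorem 3.* Given the models of run $r$, each record's term in $n\widehat F_r$ lies in $[-\tau_r,3\tau_r/2]$. Releasing $V_r$ is therefore $\epsilon/(2J)$-DP by the Laplace mechanism. Theorem 1 and basic composition give $(\epsilon,\delta)$-DP.

For utility, let $X_r=F(h_r)-\widehat F_r-B_r-\nu_r$. We have $\lambda_r\ge\tau_r/n$ and $\mathbb Ee^{-\nu_r/(2\lambda_r)}=4/3$. Lemma 2 and Jensen's inequality thus give $\mathbb Ee^{X_r/(2\lambda_r)}\le4/3$. Since $\max(s,0)\le e^{s-1}$,

$$
\mathbb E\big(F(h_r)-V_r\big)_+=\mathbb E(X_r-2r\lambda_r)_+\le\frac8{3e}\lambda_re^{-r}\le\lambda_re^{-r}.
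$$

For the reduced budget, $N\le n\epsilon/(48J)$. Hence $\lambda_r\le\tau_r/N$, and $\sum_r\lambda_re^{-r}\le14J/(n\epsilon)\le1/N$. The selected predictor therefore satisfies $\mathbb EF(h)\le\min_r\mathbb EV_r+1/N$.

Take the smallest $r\ge1$ with $\tau_r\ge2N\mathcal R_N(w)$. It is at most $J$, because $2N\mathcal R_N(w)\le n^3$, and it satisfies $\tau_r\le4N\mathcal R_N(w)+2$. By (12),

$$
\mathbb EV_r\le F(w)+(32K+2J)\,\frac{\tau_r}N\le F(w)+(32K+2J)\Big(4\mathcal R_N(w)+\frac2N\Big).
$$

This proves the population bound. For a fixed dataset, replace $F$ by $f$ throughout. The conclusion of Lemma 2 then holds because $f(h_r)\le\widehat F_r+B_r$. ∎

## C Proof of the Lower Bounds

### C.1 Arbitrary Predictors

*Proof of Theorem 4.* We use the convention $\operatorname{sign}(0)=1$.

*Part 1.* Let $\theta=1/(2n\epsilon)$ and $\bar x_j=\operatorname{sign}(w_j)\sqrt{M_j/\theta}$. Under $P_\pm$, let $x=\bar x$ with probability $\theta$ and $x=0$ otherwise, and let $y=\pm\langle w,x\rangle$. The second moments are the $M_j$, and $\pm w$ has zero risk.

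Let $E$ be the event $h(\bar x)\ge0$. The risk is at least $\sqrt\theta\,\|w\|_{M,1}$ on $E^c$ under $P_+$, and on $E$ under $P_-$.

Couple the two samples through their features. By Markov's inequality, they differ in at most $1/\epsilon$ records with probability at least $1/2$. For any such pair, group privacy gives $\Pr_+[E]\le e\Pr_-[E]+e\delta/\epsilon$. Therefore

$$
\Pr\nolimits_+[E^c]+\Pr\nolimits_-[E]\ge\frac1e-\frac16\ge\frac15 .
$$

Under one of the two distributions, the algorithm thus errs with probability at least $1/20$. Finally, $\sqrt\theta/20\ge1/(30\sqrt{n\epsilon})$.

*Part 2.* Let $s$ be uniform on $(0,1)$. Choose non-increasing functions $X_j$ such that $X_j(s)$ has the law prescribed for $|x_j|$. Set $x_j=\operatorname{sign}(w_j)X_j(s)$ and $X=\langle w,x\rangle\ge0$. Define

$$
\theta(s)=c\min\{1,(ns)^{-1/2}\},\qquad c=\frac1{4\sqrt{1+\log n}} .
$$

Under $P_\pm$, let $y=X$ with probability $(1\pm\theta(s))/2$, and $y=-X$ otherwise.

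Clipping $h$ to $[-X,X]$ can only lower its risk. After clipping, its excess risks over $\pm w$ are $\mathbb E[\theta(X\mp h)]$. They are non-negative and sum to $2\,\mathbb E[\theta X]$.

The Kullback–Leibler divergence between the two samples is at most $4n\,\mathbb E\theta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence one of the two expected excess risks is at least $\mathbb E[\theta X]/2$.

Let $\pi_j(u)=\Pr[|x_j|>u]$, and take $N=n$ in the definition of $s_j$. Writing $|x_{lj}|=\int_0^\infty\mathbf 1\{|x_{lj}|>u\}\,du$ and using Minkowski's inequality gives

$$
s_j\le\int_0^\infty\mathbb E\sqrt{\#\{l:|x_{lj}|>u\}}\,du\le\int_0^\infty\min\Big\{n\pi_j(u),\sqrt{n\pi_j(u)}\Big\}\,du .
$$

Since $\theta$ is non-increasing, $\mathbb E[\theta X_j]\ge\int_0^\infty\pi_j(u)\,\theta(\pi_j(u))\,du\ge cs_j/n$. Summing with weights $|w_j|$ gives $\mathbb E[\theta X]\ge c\,\mathcal R_n(w)$, as required. ∎

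### C.2 Linear Predictors

We use the fingerprinting method (Bun et al., 2014), in the form based on a Beta prior (Steinke and Ullman, 2017).

*Proof of Theorem 5.* Draw $\mu$ uniformly from $[-1,1]^p$. Given $\mu$, a record is generated as follows.

- With probability $1-\alpha^2$, it is $(\xi,0)$, where $\xi$ is uniform on $\{\pm1\}^p$.
- With probability $\alpha^2$, it is $(\sigma/\alpha,1/\alpha)$, where $\sigma\in\{\pm1\}^p$ has independent entries and mean $\mu$. We call such a record *large*.

Then $M_j=2-\alpha^2$, and

$$
F(w)=(1-\alpha^2)\,\mathbb E|\langle w,\xi\rangle|+\alpha\,\mathbb E|1-\langle w,\sigma\rangle| .
$$

*The comparator.* The vector $w=\mu/p$ satisfies $\|w\|_1\le1$ and $\|w\|_2\le\alpha/10$. Since $|\langle w,\sigma\rangle|\le1$ and $\mathbb E\mu_j^2=1/3$,

$$
\mathbb E_\mu F(\mu/p)\le\frac\alpha{10}+\frac{2\alpha}3=\frac{23}{30}\,\alpha.\tag{13}
$$

*The private output.* Let $v=\hat w$ if $\|\hat w\|_2\le3\alpha$, and $v=0$ otherwise. By Khintchine's inequality and $\alpha^2\le1/2$, the first term of $F(\hat w)$ is at least $\|\hat w\|_2/3$. In both cases,

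$$
F(\hat w)\ge\alpha+\tfrac13\|v\|_2-\alpha\langle v,\mu\rangle.\tag{14}
$$

Condition on the set $I$ of indices of large records, which is independent of $\mu$. The posterior mean of $\mu$ given the data is $\sum_{i\in I}\sigma_i/(|I|+2)$. It follows that

$$
2\,\mathbb E\langle v,\mu\rangle=\sum_{i\in I}\mathbb EZ_i,\qquad Z_i=\langle v,\sigma_i-\mu\rangle .
$$

Since $\sqrt p\le11/\alpha$, we have $|Z_i|\le66$.

Let $v'$ be computed after replacing $\sigma_i$ by a conditionally independent copy, and let $Z_i'=\langle v',\sigma_i-\mu\rangle$. Given $\mu$, the vector $v'$ is independent of $\sigma_i$ and has the law of $v$. Hence $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\mathbb E\|v\|_2$. Integrating the DP inequality over the tails of the positive and negative parts gives

$$
\mathbb EZ_i\le\mathbb EZ_i'+(e^\epsilon-1)\,\mathbb E|Z_i'|+132\,\delta\le2\epsilon\,\mathbb E\|v\|_2+132\,\delta .
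$$

Suppose that $|I|\le100n\alpha^2$, so that $\alpha|I|\le1/(3\epsilon)$. Then

$$
\alpha\,\mathbb E\langle v,\mu\rangle\le\tfrac13\mathbb E\|v\|_2+\frac{22\,\delta}\epsilon .
$$

Moreover, $22\delta/\epsilon\le6600\alpha^3\le\alpha/20$ when $n\epsilon$ is large enough. For such $I$, (14) therefore gives $\mathbb E[F(\hat w)\mid I]\ge0.95\,\alpha$.

By Markov's inequality, $|I|\le100n\alpha^2$ with probability at least $0.99$. Since $F\ge0$, we obtain $\mathbb EF(\hat w)\ge0.94\,\alpha$. Subtracting (13) leaves at least $\alpha/6$ on average over $\mu$, and hence for some $\mu$. ∎
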